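# LOWER BOUNDS FOR SPECTRAL FORMULAS IN NOISY LINEAR ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model $y=P(H\theta+\eta)+w$, a filter $P$ is chosen to minimize the mean-square error of the best affine estimate of $\theta$, subject to a bound on $\operatorname{tr}(PP^*)$. For white $\eta$, Hager and Luo expressed an optimal $n\times n$ filter through eigenvalue problems of order $n$ when $H=I$ and, under a nondegeneracy hypothesis, when $\theta$ is white. It is shown that formulas of this kind do not extend to general data. Allow finitely many arithmetic operations, comparisons, radicals, and exact eigenvalue problems of order at most $d$. The least $d$ for which every rational $n\times n$ instance has an optimal filter expressible in this way is $2^{\Theta(n^2)}$. The lower bound holds already for the minimal error, with both noises white, and with $H$ and the covariance of $\theta$ arbitrarily close to $I$. For real data, white noises, invertible $H$, and $n\ge4$, the outcome depends on the rank $k$ of the optimal filter. Order $n$ suffices when $k=1$ or $k=n$. For each intermediate rank, almost every instance requires order at least $2^{k-1}\binom{n-1}{k-1}$, which exceeds $n$.

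**Key words.** linear Bayesian estimation, mean-square error, closed-form solution, Galois group, Procrustes problem

**AMS subject classifications.** 93E10, 15A18, 12F10, 14N15

## 1. Introduction

A random signal $\theta\in\mathbb C^l$ is observed through

$$y=P(H\theta+\eta)+w.\tag{1.1}$$

The matrix $H\in\mathbb C^{n\times l}$ is given, and the filter $P\in\mathbb C^{m\times n}$ is to be designed. The vectors $\theta$, $\eta$, $w$ are uncorrelated, with positive definite covariances $T^{-1}$, $N$, $W$. With power $p>0$ available, the smallest mean-square error of an affine estimate of $\theta$ is

$$v=\min_{\operatorname{tr}(PP^*)\le p}\ \operatorname{tr}\left((PH)^*(W+PNP^*)^{-1}PH+T\right)^{-1}.\tag{1.2}$$

This problem occurs in sensor fusion and in the design of training signals for wireless channels.

Special cases with $\eta=0$ were treated in [7, 12]. Hager and Luo [8] took $N=I$ and considered (i) $H=I$ and (ii) $T=I$, the latter under a nondegeneracy hypothesis. In both cases they assembled an optimal filter from eigenvectors and singular vectors of the data, a permutation, and water filling.

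Later formulas also need special structure. Katselis et al. [10] solve a weighted training problem when certain covariance and weight matrices are aligned, and turn to numerical methods otherwise. Xing et al. [19] list an objective that agrees with (1.2) up to an additive constant (their Objective 9). They remark that a closed form cannot be derived in general and give an approximation for high signal-to-noise ratio. We know of no earlier proof of such an impossibility statement.

To prove one, we must say what a formula is. For a field $\mathbb K\subset\mathbb R$ and an integer $d\ge1$, let $\mathbb K_d$ be the smallest subfield of $\mathbb C$ that contains $\mathbb K$ and is closed under taking radicals and roots of nonzero polynomials of degree at most $d$. This field is stable under complex conjugation. A matrix over $\mathbb K_d$ with at most $d$ rows and columns has a singular value decomposition over $\mathbb K_d$, and the same is true of eigenvalues and bases of eigenspaces.

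Take for $\mathbb K$ the field generated by the real and imaginary parts of the data. Then $\mathbb K_d$ contains everything produced by finitely many such decompositions, arithmetic operations, and radicals. Comparisons, water filling, and exhaustive searches over permutations do not lead out of it. The *order* of a number is the least $d$ for which it lies in $\mathbb K_d$. The entries of the filters in [8] have order at most $\max\{l,m,n\}$.

We show that, for $l=m=n$, the order needed in the worst case is $2^{\Theta(n^2)}$ (Corollary 6.2). The lower bound is attained by real rational instances with $W=N=I$ and with $H$ and $T$ as close to $I$ as we please. Theorem 5.2 gives a bound for almost every real instance with $W=N=I$ and $n\ge4$ whose optimal filter has rank strictly between $1$ and $n$. The same bound holds when $W=T=I$ and $N$ varies. These results concern exact formulas. For $W=I$ and $m=n$ the problem has a convex reformulation, so they pose no obstacle to numerical approximation.

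Bajaj [2] used Galois groups to exclude solutions by radicals in geometric optimization. Bannister et al. [3] used them to bound the degree of the root extractions needed in graph drawing, and our definition of order follows their idea. Algebraic degrees have been computed for generic semidefinite programs [14] and for weighted low-rank approximation [15]. Those counts do not apply to the structured problem (1.2). Moreover, a large degree does not imply a large order: the sum of the singular values of a generic $n\times n$ matrix has degree $2^n$ and order at most $n$. We therefore need both a count of critical points and a large simple section of the Galois group.

Section 2 gives the convex reformulation and solves the two extreme ranks. Section 3 constructs $2^{\Omega(n^2)}$ complex solutions of the optimality conditions for a fixed multiplier. Section 4 shows that the power constraint and one uncoupled mode produce a full symmetric Galois group. Section 5 passes to general data, and section 6 proves the upper bound. The algebraic facts that we use are stated in the Appendix.

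**Notation.** The symbols $*$ and $\mathsf T$ denote conjugate transpose and transpose. The trace norm, Frobenius norm, and spectral norm are $\|\cdot\|_1$, $\|\cdot\|_F$, and $\|\cdot\|$. The space of complex symmetric $r\times r$ matrices is $\mathrm{Sym}_r$. Data are *generic* if their free entries are algebraically independent over $\mathbb Q$; almost all real data are generic. A *section* of a group is a quotient of a subgroup, and $\mathfrak S_\Delta$ is the symmetric group on $\Delta$ letters.

## 2. Solution structure

Put

$$A=HT^{-1},\qquad R=N+HT^{-1}H^*.$$

By the Woodbury identity, the matrix in (1.2) equals $T^{-1}-A^*P^*(W+PRP^*)^{-1}PA$. Completing the square shows that its trace is

$$\operatorname{tr}T^{-1}+\min_{G\in\mathbb C^{l\times m}}\left\{\operatorname{tr}(GPRP^*G^*)-2\operatorname{Re}\operatorname{tr}(GPA)+\operatorname{tr}(GWG^*)\right\}.\tag{2.1}$$

Through section 5 we assume $W=I$, $l\le m=n$, and $A\ne0$. The factorization formula for the trace norm (see [16]) then leads to the problem

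$$u=\min_{X\in\mathbb C^{n\times l}}\left\{\operatorname{tr}(X^*RX)-2\operatorname{Re}\operatorname{tr}(X^*A)+\frac{\|X\|_1^2}{p}\right\}.\tag{2.2}$$

For any positive definite $R$, this objective is strictly convex and coercive. Its minimizer $X$ is unique, nonzero, and continuous in $(A,R,p)$. It is real when the data are real. We set $\tau=\|X\|_1/p$.

**LEMMA 2.1.** *We have $v=\operatorname{tr}T^{-1}+u$, and every optimal filter has the same rank as $X$. If $X=U\Sigma V^*$ is a reduced singular value decomposition, then $\tau^{-1/2}\Sigma^{1/2}U^*$, padded with zero rows, is an optimal filter.*

*Proof.* For any feasible $P$ and any $G$, write $(GP)^*=U\Sigma V^*$. Then

$$\|GP\|_1=\operatorname{tr}(V^*GPU)\le\|G\|_F\|PU\|_F\le\|G\|_F\sqrt p .$$

Hence (2.1) is at least $\operatorname{tr}T^{-1}+u$. The stated filter attains this value with $G=\tau^{1/2}V\Sigma^{1/2}$, padded with zero columns.

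For any optimal pair we have $(GP)^*=X$, and both inequalities are equalities. Thus $P=PUU^*$, and $\operatorname{rank}P=\operatorname{rank}X$. □

We call $\operatorname{rank}X$ the *rank of the instance*. From now until section 6, the data $z=(A,R,p)$ are real. By the description of the subdifferential of the trace norm [18], a nonzero $X=U\Sigma V^{\mathsf T}$ solves (2.2) if and only if

$$A=RX+\tau(UV^{\mathsf T}+Z),\qquad U^{\mathsf T}Z=0,\quad ZV=0,\quad\|Z\|\le1,\qquad \tau p=\operatorname{tr}\Sigma.\tag{2.3}$$

Since the minimizer is unique, the envelope theorem gives

$$\partial u/\partial p=-\tau^2.\tag{2.4}$$

**PROPOSITION 2.2.** *If $l=n$ and the instance has rank $1$ or $n$, then some optimal filter has entries in $\mathbb K_n$.*

*Proof.* In rank $1$, Lemma 2.1 gives an optimal filter with a single nonzero row $x^{\mathsf T}$, where $x^{\mathsf T}x=p$. This row maximizes
$$\frac{x^{\mathsf T}AA^{\mathsf T}x}{x^{\mathsf T}(R+I/p)x},$$
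which is an eigenvalue problem of order $n$.

In rank $n$, put $S=U\Sigma U^{\mathsf T}$. By (2.3), $R^{-1}A=(S+\tau R^{-1})UV^{\mathsf T}$. Hence
$$S=(R^{-1}AA^{\mathsf T}R^{-1})^{1/2}-\tau R^{-1}.$$
The equation $\operatorname{tr}S=\tau p$ is linear in $\tau$, and a diagonalization of $S$ gives the filter. □

Let $\mathcal D_k$ be the set of real $z=(A,R,p)$, with $R$ positive definite and $p>0$, for which $\operatorname{rank}X=k$ and $\|Z\|<1$.

**LEMMA 2.3.** *Let $1\le k\le\min\{l,n-1\}$. The set $\mathcal D_k$ is nonempty and open, and its closure contains every instance of rank $k$. There is an irreducible $\Phi\in\mathbb Q[t,z]$, of positive degree in $t$, such that $\Phi(\tau(z),z)=0$ on all of $\mathcal D_k$.*

*Proof.* The condition $\operatorname{rank}X\ge k$ is open. So is the condition that at most $k$ singular values of $(A-RX)/\tau$ equal $1$. Together they define $\mathcal D_k$. Replacing $Z$ by $(1-\epsilon)Z$ in (2.3) proves the assertion about the closure.

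By (2.3), the graph of $\tau$ over $\mathcal D_k$ is parametrized by

$$A=RQ_1\begin{bmatrix}\Sigma&0\\0&0\end{bmatrix}Q_2^{\mathsf T}+\tau Q_1\begin{bmatrix}I_k&0\\0&Z_0\end{bmatrix}Q_2^{\mathsf T},\qquad p=\frac{\operatorname{tr}\Sigma}{\tau}.$$

Here $\Sigma$ is positive diagonal, $\|Z_0\|<1$, $R$ is positive definite, $\tau>0$, and $Q_1,Q_2$ are orthogonal. We may take $\det Q_2=1$ by changing the signs of the first columns of both $Q_1$ and $Q_2$. Since $k<n$, we may then take $\det Q_1=1$ by changing the signs of its last column and of the last row of $Z_0$. The parameters now range over a connected real analytic manifold.

The graph is semialgebraic over $\mathbb Q$ and has empty interior, so a nonzero rational polynomial vanishes on it. By analyticity and connectedness, one irreducible factor $\Phi$ vanishes on the entire graph. It involves $t$ because $\mathcal D_k$ is nonempty and open. □

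## 3. The number of critical points

If $X$ has full column rank and polar decomposition $X=US$, then (2.3) reads $\tau R^{-1}U+US=R^{-1}A$. We therefore study, over the complex numbers, the system

$$DU+US=B,\qquad U^{\mathsf T}U=I_r,\qquad S\in\mathrm{Sym}_r,\tag{3.1}$$

where $1\le r<q$, $D\in\mathrm{Sym}_q$, and $B,U\in\mathbb C^{q\times r}$. Its solutions correspond to the critical points of

$$\operatorname{tr}(U^{\mathsf T}DU)-2\operatorname{tr}(B^{\mathsf T}U)\tag{3.2}$$

on $\mathcal V=\{U:U^{\mathsf T}U=I_r\}$. This is the unbalanced Procrustes problem; see [6]. The variety $\mathcal V$ is smooth and irreducible because $SO(q,\mathbb C)$ acts transitively on it. A solution is *regular* if the Jacobian of (3.1) in $(U,S)$ is nonsingular, or equivalently if the critical point is nondegenerate.

The map $(D,U,S)\mapsto(D,DU+US)$ is a morphism between smooth varieties of equal dimension. Outside a proper algebraic subset defined over $\mathbb Q$, the system therefore has a constant number $\kappa(r,q)$ of solutions, all regular. Regular solutions persist under perturbation. Hence the number of regular solutions for any complex $(D,B)$ is a lower bound for $\kappa(r,q)$.

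**LEMMA 3.1.** *We have*
$$\kappa(r,q)\ge2^r\binom qr,\qquad \kappa(r,q+1)\ge\kappa(r,q),\qquad\kappa(r+1,q+1)\ge\kappa(r,q).$$

*Proof.* Take $D$ diagonal with distinct entries and $B=\epsilon B_0$, with $B_0$ real and generic. Choose $r$ rows, list them first, and let $B_1$ be the corresponding submatrix of $B_0$. For small $Y$ write
$$U=\begin{bmatrix}I\\Y\end{bmatrix}(I+Y^{\mathsf T}Y)^{-1/2}O,\qquad O^{\mathsf T}O=I.$$
The first term of (3.2) is independent of $O$. It has a nondegenerate critical point at $Y=0$, with quadratic part $\sum_{i,j}(D_{r+i,r+i}-D_{jj})Y_{ij}^2$.

If $B_1=Q_1\operatorname{diag}(\sigma_i)Q_2^{\mathsf T}$, then $\operatorname{tr}(B_1^{\mathsf T}O)$ has the $2^r$ critical points $Q_1\operatorname{diag}(\pm1)Q_2^{\mathsf T}$. They are nondegenerate because the numbers $\pm\sigma_i\pm\sigma_j$, $i<j$, are nonzero. Divide the gradient of (3.2) in $O$ by $\epsilon$. At $\epsilon=0$ the resulting equations have a nonsingular block triangular Jacobian at these points. The implicit function theorem gives $2^r$ regular solutions for each choice of rows and small $\epsilon\ne0$.

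For the second inequality, replace $D$ by $D\oplus\gamma$ and append zero rows to $B$ and $U$. A regular solution stays regular if $S+\gamma I$ is invertible. One $\gamma$ serves for all the finitely many regular solutions.

For the third, use $D\oplus\gamma$, $B\oplus(\gamma+s)$, $U\oplus1$, and $S\oplus s$. The linearized equations split into the old ones, a nonsingular corner block, and
$$(D+sI)x_1+Ux_3=0,\qquad(S+\gamma I)x_2+x_3=0,\qquad U^{\mathsf T}x_1+x_2=0.$$
These reduce to $\left[U^{\mathsf T}(D+sI)^{-1}U+(S+\gamma I)^{-1}\right]x_3=0$. The matrix is invertible for large $s$. □

To obtain more solutions, we eliminate $U$.

**LEMMA 3.2.** *Let $e\ge2$ and $K_1,\dots,K_e\in\mathrm{Sym}_r$. The function*
$$f(S)=\sum_{j=1}^e\operatorname{tr}\left(K_j(S+jI)^{-1}\right),\qquad S\in\mathrm{Sym}_r,\tag{3.3}$$
*has at most $\kappa(r,er)$ nondegenerate critical points at which all $S+jI$ are invertible.*

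*Proof.* Write $K_j=B_j^{\mathsf T}B_j$ with $B_j$ square. Let $D=\bigoplus_j jI_r$, and stack the blocks $sB_j$ to form $B$. Where all $S+jI$ are invertible, the first equation of (3.1) determines the blocks $U_j=sB_j(S+jI)^{-1}$. The second then becomes $-\nabla f(S)=s^{-2}I$. For large $s$, it has a regular solution near each of any finite set of nondegenerate critical points of $f$. □

We will encode the following enumerative problem in (3.3), using a number of poles that does not grow with $r$.

**LEMMA 3.3.** *Let $L_1,\dots,L_5$ be complex spaces of dimension $3h$, and let $E_{ij}$, $i<j$, be general bilinear forms on $L_i\times L_j$. Consider the equations*
$$E_{ij}(V_i,V_j)=0,\qquad1\le i<j\le5,$$
*for $h$-dimensional subspaces $V_i\subset L_i$. They have finitely many solutions, all transverse. For all sufficiently large $h$, there are at least $2^{h^2}$ solutions.*

*Proof.* Let $\mathcal S_i$ be the tautological bundle on $\mathrm{Gr}(h,L_i)$. The forms define a general section of $\bigoplus_{i<j}\mathcal S_i^\vee\otimes\mathcal S_j^\vee$, and sections of this kind generate the bundle. Its rank is $10h^2$, which is also the dimension of the product of the five Grassmannians. The zeros are therefore transverse, and their number is the integral of the top Chern class [5, Chap. 5].

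We use standard facts about Schur polynomials $s_\lambda$ in $h$ variables [5, 13]. The integral over $\mathrm{Gr}(h,3h)$ of a symmetric polynomial in the Chern roots of $\mathcal S^\vee$ is its coefficient of $s_{(2h,\dots,2h)}$. If $x$ and $x'$ are the Chern roots for $i$ and $j$, then this pair contributes the factor

$$\prod_{a,b=1}^h(x_a+x'_b)=\sum_{\lambda\subset h\times h}s_\lambda(x)s_{\hat\lambda}(x'),\tag{3.4}$$

where $\hat\lambda$ is the conjugate of the complement of $\lambda$ in the square. Products of Schur polynomials have nonnegative Schur coefficients. We thus get a lower bound by keeping one term from each of the ten sums.

Let $\delta=(h-1,\dots,1,0)$ and $e_h=x_1\cdots x_h$, so that $s_\delta=\prod_{a<b}(x_a+x_b)$. Both $e_h(x)s_\delta(x)s_\delta(x')$ and $s_\delta(x)e_h(x')s_\delta(x')$ are terms of (3.4). Assign the factor $e_h$ to $i$ in the pairs $\{i,i+1\}$ and $\{i,i+2\}$, with indices modulo $5$. Each Grassmannian then receives $e_h^2s_\delta^4$.

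Write $s_\delta^2=\sum m_\lambda s_\lambda$, where $\lambda$ lies in the $h\times(2h-2)$ rectangle. Since $e_h^{h-1}s_\delta(x^{-1})=s_\delta(x)$, complementary partitions in this rectangle have equal coefficients. By duality of Schubert classes, the integral of $e_h^2s_\delta^4$ is $\sum m_\lambda^2$. The number of solutions is therefore at least $\left(\sum m_\lambda^2\right)^5$.

To estimate this sum, multiply the expansion of $s_\delta^2$ by the Vandermonde determinant:

$$\prod_{a<b}(x_a^2-x_b^2)\prod_{a<b}(x_a+x_b)=\sum_\lambda m_\lambda\det\left(x_a^{\lambda_b+h-b}\right).$$

Set $x_a=\exp(\pi\sqrt{-1}\,a/h)$. The $x_a^2$ are the $h$th roots of unity, so the first product has modulus $h^{h/2}$. By Hadamard's inequality, each determinant has modulus at most $h^{h/2}$. Hence

$$\sum_\lambda m_\lambda\ge\prod_{a<b}|x_a+x_b|=\prod_{j=1}^{h-1}\left(2\sin\frac{\pi j}{2h}\right)^j\ge\prod_{j=1}^{h-1}\left(\frac{2j}h\right)^j=\exp\left((\beta+o(1))h^2\right),$$

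where $\beta=\int_0^1t\log(2t)\,dt=\frac12\log2-\frac14>0.096$. There are at most $8^h$ partitions in the rectangle. By the Cauchy–Schwarz inequality, $\left(\sum m_\lambda^2\right)^5\ge\exp((10\beta+o(1))h^2)$. Finally, $10\beta>\log2$. □

**THEOREM 3.4.** *For all sufficiently large $h$, we have $\kappa(15h,270h)\ge2^{h^2}$. Consequently, there is an absolute constant $c_0>0$ such that*
$$\kappa(r,q)\ge2^{c_0\min\{r,\,q-r\}^2}\qquad(1\le r<q).$$

*Proof.* Let $r=15h$ and $\mathbb C^r=L_1\oplus\dots\oplus L_5$. Extend the forms of Lemma 3.3 to a symmetric bilinear form by choosing general diagonal blocks. This form is nondegenerate on $\mathbb C^r$ and on each of the finitely many subspaces $V_i$ that occur in a solution. After a change of basis, it is the standard form $x^{\mathsf T}x'$. Choose $F_i\in\mathbb C^{r\times12h}$ with $\ker F_i^{\mathsf T}=L_i$.

Let $\mathcal O$ be the manifold of orthogonal decompositions
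$$\mathbb C^r=V_0\oplus V_1\oplus\dots\oplus V_5,\qquad\dim V_0=10h,\quad\dim V_i=h\ \ (i\ge1).$$
Its dimension is $(225-100-5)h^2/2=60h^2$. Each solution in Lemma 3.3 determines a point of $\mathcal O$, with $V_0$ the orthogonal complement of the other spaces. Near this point, choose bases $Q_i$ of $V_i$ that depend holomorphically on the decomposition and satisfy $Q_i^{\mathsf T}Q_i=I$.

Let $\xi$ be the list of the $60h^2$ entries of $F_i^{\mathsf T}Q_i$, $1\le i\le5$. It vanishes at the chosen point. A tangent vector annihilated by $d\xi$ is tangent to $\prod_i\mathrm{Gr}(h,L_i)$ and preserves the orthogonality equations to first order. By transversality it is zero. Thus $\xi$ is a local coordinate system on $\mathcal O$.

For small symmetric matrices $S_0,\dots,S_5$, put
$$S=\sum_{i=0}^5Q_i(iI+S_i)Q_i^{\mathsf T}.$$
Then $(\xi,S_0,\dots,S_5)$ are local coordinates on $\mathrm{Sym}_r$. Indeed, the spectral projections of $S$ for its eigenvalues near $0,1,\dots,5$ recover the decomposition, and then the $S_i$, holomorphically.

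The span of $(t+1)^{-1},\dots,(t+18)^{-1}$ consists of all polynomials of degree at most $17$ divided by $\prod_j(t+j)$. By Hermite interpolation, it contains functions $\psi_0,\dots,\psi_5$ such that, at each node $a=0,\dots,5$,
$$\psi_0(t)=(t-a)^2+O((t-a)^3),\qquad\psi_i(t)=\delta_{ia}+O((t-a)^3)\quad(i\ge1).$$
The function
$$f(S)=\operatorname{tr}\psi_0(S)+\sum_{i=1}^5\operatorname{tr}\left(F_iF_i^{\mathsf T}\psi_i(S)\right)$$
has the form (3.3) with $e=18$, and it does not depend on the chosen solution. In the coordinates above,
$$f=\sum_{i=0}^5\operatorname{tr}S_i^2+\xi^{\mathsf T}\xi+\text{terms of order at least three}.$$
Hence $\sum_i iQ_iQ_i^{\mathsf T}$ is a nondegenerate critical point. Different solutions give different matrices, so Lemmas 3.2 and 3.3 prove the first assertion.

For general $r<q$, put $h=\lfloor\min\{r,q-r\}/255\rfloor$. If $h$ is large, the monotonicity in Lemma 3.1 gives $\kappa(r,q)\ge2^{h^2}$. In the remaining cases $\min\{r,q-r\}$ is bounded and $\kappa(r,q)\ge2$, so it suffices to decrease $c_0$. □

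## 4. The power equation

We now let the multiplier vary. Fix generic real $(D,B)$, with $1\le r<q$, and define
$$\Gamma=\{(\tau,U,S)\in\mathbb C\times\mathcal V\times\mathrm{Sym}_r:\ \tau DU+US=B\}.$$

**LEMMA 4.1.** *The set $\Gamma$ is a smooth irreducible complex curve.*

*Proof.* It is a generic fiber of the dominant map $(D',\tau,U,S)\mapsto(D',\tau D'U+US)$. By Fact A in the Appendix, it is a smooth curve.

Let $B=\sum_{i=1}^r\sigma_ia_ib_i^{\mathsf T}$ be a singular value decomposition. The $\sigma_i$ are positive and distinct. At $\tau=0$ we have $S^2=B^{\mathsf T}B$, so there are exactly $2^r$ solutions:

$$U=\sum_i\epsilon_ia_ib_i^{\mathsf T},\qquad S=\sum_i\epsilon_i\sigma_ib_ib_i^{\mathsf T},\qquad\epsilon_i=\pm1.\tag{4.1}$$

First consider
$$\mathcal Y=\{(D',U,S)\in\mathrm{Sym}_q\times\mathcal V\times\mathrm{Sym}_r:\ D'U+US=B\}.$$
By Fact A, it is smooth and $\operatorname{Aut}(\mathbb C/\mathbb Q(B))$ permutes its components transitively. Its points with $D'=0$ are given by (4.1) and form an invariant set. To prove that $\mathcal Y$ is irreducible, it suffices to connect these points.

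Any $U\in\mathcal V$ with $U^{\mathsf T}B$ symmetric lifts continuously to $\mathcal Y$ by
$$S=U^{\mathsf T}B,\qquad Y=B-US,\qquad D'=YU^{\mathsf T}+UY^{\mathsf T}.$$
For the matrices in (4.1), this lift has $D'=0$. Since $r<q$, there is a real unit vector $a_0$ orthogonal to $a_1,\dots,a_r$. In the formula for $U$, replace one $a_i$ by $a_i\cos\alpha+a_0\sin\alpha$, $0\le\alpha\le\pi$. Along this path $U^{\mathsf T}B$ stays symmetric, and the endpoint has $\epsilon_i$ reversed. Hence $\mathcal Y$ is irreducible.

Let $\mathbb L$ be the algebraic closure of $\mathbb Q(B)$ in $\mathbb C$. The variety
$$\{(D',\tau,U,S):\ \tau\ne0,\ (\tau D',U,S)\in\mathcal Y\}\cong\mathcal Y\times\mathbb C^*$$
is smooth, irreducible, and defined over $\mathbb L$. Its fiber over $D'=D$ is $\Gamma$ with the finitely many points (4.1) removed. The entries of $D$ are algebraically independent over $\mathbb L$. By Fact A, $\operatorname{Aut}(\mathbb C/\mathbb L(D))$ permutes the components of $\Gamma$ transitively. It fixes the points (4.1), whose coordinates lie in $\mathbb L$. So there is only one component. □

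**LEMMA 4.2.** *Put $\nu=\operatorname{tr}S$. The closure of the image of $\Gamma$ in the $(\tau,\nu)$-plane is an irreducible curve $g(\tau,\nu)=0$, defined over $\mathbb Q(D,B)$, of degree $\Delta\ge\kappa(r,q)$.*

*Proof.* Only the degree needs proof. Consider the critical value
$$\phi=\tau\operatorname{tr}(U^{\mathsf T}DU)-2\operatorname{tr}(B^{\mathsf T}U).$$
At $\tau=1$ there are $\kappa(r,q)$ regular solutions, and they are locally holomorphic in $(D,B)$. Along each of them, the gradient of $\phi$ with respect to $B$ is $-2U$. Different solutions have different $U$, so no two critical values coincide identically. As $(D,B)$ is generic, the critical values are distinct. Thus $\phi$ has $\kappa(r,q)$ distinct branches near $\tau=1$, and Lemma 4.1 gives
$$[\mathbb C(\tau,\phi):\mathbb C(\tau)]\ge\kappa(r,q).$$

Criticality gives $d\phi/d\tau=\operatorname{tr}(U^{\mathsf T}DU)$, while the equation of $\Gamma$ gives $\nu=\operatorname{tr}(B^{\mathsf T}U)-\tau\operatorname{tr}(U^{\mathsf T}DU)$. Therefore
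$$\frac{d(\tau\phi)}{d\tau}=-2\nu.$$
Let $\chi$ be the field trace of $\tau\phi$ from $\mathbb C(\Gamma)$ to $\mathbb C(\tau,\nu)$, divided by the degree of that extension. The trace commutes with differentiation, so $d\chi/d\tau=-2\nu$ as well. Hence $\tau\phi-\chi$ is constant, and $\phi\in\mathbb C(\tau,\nu)$. It follows that $\Delta\ge[\mathbb C(\tau,\nu):\mathbb C(\tau)]\ge\kappa(r,q)$. □

By (2.3), the power constraint is the line $\nu=p\tau$ through the origin. Adding one uncoupled mode moves this line into general position.

**THEOREM 4.3.** *Let $2\le k\le\min\{l,n-1\}$. There is a point $z_0\in\mathcal D_k$ such that the minimal polynomial of $\tau(z_0)$ over $\mathbb Q(z_0)$ has Galois group $\mathfrak S_\Delta$, with $\Delta\ge\kappa(k-1,n-1)$.*

*Proof.* Put $r=k-1$ and $q=n-1$. Choose generic real $(D,B,a,p)$ with $D$ positive definite, $a>0$, and $p$ large. Let $z_0$ consist of $p$ and
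$$R=\begin{bmatrix}D^{-1}&0\\0&1\end{bmatrix},\qquad A=\begin{bmatrix}D^{-1}B&0&0\\0&a&0\end{bmatrix},$$
where the last $l-k$ columns of $A$ vanish.

Problem (2.2) is unchanged when the last $l-k$ columns of $X$ change sign. It is also unchanged when row $n$ and column $k$ both change sign. By uniqueness,
$$X=\begin{bmatrix}X_1&0&0\\0&x&0\end{bmatrix}.$$
As $p\to\infty$, we have $X\to R^{-1}A$. So, for large $p$, the matrix $X_1$ has rank $r$ and $x>0$. Then $Z=0$ in (2.3), and $z_0\in\mathcal D_k$.

With the polar decomposition $X_1=US$, condition (2.3) becomes
$$\tau DU+US=B,\qquad x=a-\tau,\qquad\operatorname{tr}S+x=p\tau.$$
Thus $\tau(z_0)$ is a root of $g(t,(p+1)t-a)$. The numbers $p+1$ and $a$ are algebraically independent over $\mathbb Q(D,B)$. By Lemma 4.2 and Fact B, this polynomial has degree $\Delta$ and Galois group $\mathfrak S_\Delta$ over $\mathbb Q(D,B,a,p)=\mathbb Q(z_0)$. □

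## 5. Lower bound for general data

The point $z_0$ is special, but a single polynomial governs all of $\mathcal D_k$. This lets us transfer the conclusion to other points.

**LEMMA 5.1.** *Let $n\ge4$ and $2\le k\le\min\{l,n-1\}$. The value $u(z)$ has order at least $\kappa(k-1,n-1)$ over $\mathbb Q(z)$ for every generic $z\in\mathcal D_k$, and for a set of rational points that is dense in $\mathcal D_k$.*

*Proof.* Let $\mathcal G$ be the Galois group of the polynomial $\Phi$ of Lemma 2.3 over the field of rational functions of $z$. Take $z_0$ and $\Delta$ from Theorem 4.3, and put $\mathbb L=\mathbb Q(z_0)$. By Lemma 3.1, $\Delta\ge2(n-1)\ge6$.

Choose a rational direction $z_1$ such that $\Phi(t,z_0+\epsilon z_1)$ is nonzero in $\mathbb L[t,\epsilon]$. Divide by the largest possible power of $\epsilon$, and call the result $\widetilde\Phi(t,\epsilon)$. Two applications of Lemma 8.2, first over $\mathbb L(\epsilon)$ and then over $\mathbb L$, show that the Galois group of $\widetilde\Phi(t,0)$ over $\mathbb L$ is a section of $\mathcal G$.

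Since $\mathcal D_k$ is open, $\widetilde\Phi(\tau(z_0+\epsilon z_1),\epsilon)=0$ for small $\epsilon\ne0$. By continuity, $\tau(z_0)$ is a root of $\widetilde\Phi(t,0)$. Hence $\mathfrak S_\Delta$ is a section of $\mathcal G$.

At a generic point $z$, the polynomial $\Phi(\cdot,z)$ is irreducible with group $\mathcal G$. By Fact C, the same holds at a dense set of rational points, which may be chosen to avoid any given hypersurface. At all these points of $\mathcal D_k$, Lemma 8.1 shows that $\tau(z)$ has order at least $\Delta$.

It remains to pass from $\tau$ to $u$. The function $u$ is semialgebraic over $\mathbb Q$, so $\Psi(u(z),z)=0$ for some nonzero squarefree $\Psi\in\mathbb Q[t,z]$. Outside a rational hypersurface, $\Psi(\cdot,z)$ is nonzero and has simple roots. There, differentiation in $p$ and (2.4) give
$$\tau^2=\frac{\Psi_p(u,z)}{\Psi_t(u,z)}.$$
Thus $u\in\mathbb Q(z)_d$ implies $\tau\in\mathbb Q(z)_d$. □

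**THEOREM 5.2.** *There is an absolute constant $c>0$ with the following property. Let $m=n\ge4$ and $W=I$, and consider either family of real instances of (1.2):*

- *(a) $N=I$, $l=n$, and $(H,T,p)$ varies with $H$ invertible;*
- *(b) $T=I$, $l\le n$, and $(H,N,p)$ varies.*

*Let $2\le k\le\min\{l,n-1\}$. For almost every instance of rank $k$, the minimal error $v$ has order at least*

$$\max\left\{2^{k-1}\binom{n-1}{k-1},\ 2^{c\min\{k,\,n-k\}^2}\right\}.\tag{5.1}$$

*Every instance of rank $k$ is also a limit of rational instances of rank $k$ that satisfy this bound. Whenever $v$ satisfies the bound, every optimal filter has an entry outside $\mathbb K_d$ for each $d$ less than (5.1).*

*Proof.* In family (a), the map $(H,T)\mapsto(A,R)$ has the rational inverse
$$T=A^{-1}(R-I)A^{-\mathsf T},\qquad H=AT.$$
In family (b), the inverse is $H=A$, $N=R-AA^{\mathsf T}$. Each family is thus identified with an open set of points $z$, in a way that preserves the field of the data.

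The boundary of $\mathcal D_k$ lies in a rational hypersurface. By Lemma 2.3, all generic instances of rank $k$ therefore lie in $\mathcal D_k$, and all instances of rank $k$ lie in its closure. Since $v-u\in\mathbb K$, the assertions about $v$ follow from Lemma 5.1, Lemma 3.1, and Theorem 3.4, with $c=c_0/4$.

Finally, the objective in (1.2) is rational in the data, the entries of $P$, and their conjugates. An optimal filter over $\mathbb K_d$ would give $v\in\mathbb K_d$. □

Table 5.1 evaluates the first term of (5.1) for $n=10$, the size used in the experiments of [8].

*Table 5.1. Order of the minimal error for generic data in family (a), $n=10$.*

| rank | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|
| order | ≤ 10 | ≥ 18 | ≥ 144 | ≥ 672 | ≥ 2016 | ≥ 4032 | ≥ 5376 | ≥ 4608 | ≥ 2304 | ≤ 10 |

*Remark.* In family (b), suppose that $2\le l<n$ and that $H$ has full column rank. Since $X\to R^{-1}A$, the rank is $l$ for all large $p$. In this case the obstruction persists at arbitrarily large power.

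## 6. Upper bound

We return to arbitrary complex data and arbitrary $W$. The proof uses a standard deformation from real algebraic geometry; compare [4].

**THEOREM 6.1.** *Every instance of (1.2) has an optimal filter with entries in $\mathbb K_d$, where $d=5^{2m(l+n)}$.*

*Proof.* Consider
$$f(G,P)=\operatorname{tr}(GPRP^*G^*)-2\operatorname{Re}\operatorname{tr}(GPA)+\frac{\operatorname{tr}(GWG^*)\operatorname{tr}(PP^*)}p.$$
For feasible $P$, this is at most the expression in braces in (2.1), with equality at full power. It is invariant under $(G,P)\mapsto(G/s,sP)$ for $s>0$. Hence its minimum is attained and equals $v-\operatorname{tr}T^{-1}$. Any minimizer gives an optimal filter, after rescaling to full power if $P\ne0$.

The function $f$ is a quartic polynomial over $\mathbb K$ in $j=2m(l+n)$ real variables $x_i$. Let $x(\epsilon)$ minimize $f+\epsilon\sum x_i^6$, where $\epsilon>0$. Comparison with a minimizer of $f$ shows that $x(\epsilon)$ stays bounded. Along a sequence $\epsilon\to0$, it converges to a minimizer $x^0$ of $f$.

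The critical equations are $x_i^5=-(6\epsilon)^{-1}\partial_if$, and their right sides have degree at most $3$. The quotient ring is therefore spanned over $\mathbb K[1/\epsilon]$ by the $5^j$ monomials whose exponents are at most $4$. By the Cayley–Hamilton theorem, each $x_i(\epsilon)$ is a root of a monic polynomial of degree $5^j$ over $\mathbb K[1/\epsilon]$. Multiply by the least power of $\epsilon$ that clears denominators and pass to the limit. Then $x_i^0$ is a root of a nonzero polynomial over $\mathbb K$ of degree at most $5^j$. The final rescaling uses one square root. □

**COROLLARY 6.2.** *Let $d(n)$ be the least $d$ such that every instance of (1.2) with $l=m=n$ and $\mathbb K=\mathbb Q$ has an optimal filter over $\mathbb Q_d$. There is an absolute constant $c_1>0$ such that*
$$2^{c_1n^2}\le d(n)\le5^{4n^2}\qquad(n\ge4).$$
*The lower bound holds already for the value $v$, for real instances with $W=N=I$ and with $(H,T)$ in any prescribed neighborhood of $(I,I)$.*

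*Proof.* The upper bound is Theorem 6.1. For the lower bound, take $W=N=T=I$ and $H=\operatorname{diag}(h_i)$, with $h_1>\dots>h_n>0$ close to $1$. Put $k=\lfloor n/2\rfloor$ and choose $\tau\in(h_{k+1},h_k)$. Then
$$X=\operatorname{diag}\left(\frac{\max\{h_i-\tau,0\}}{1+h_i^2}\right),\qquad p=\frac{\operatorname{tr}X}\tau$$
satisfy (2.3). This instance has rank $k$. Theorem 5.2(a) supplies rational instances arbitrarily close to it that obey (5.1). □

## 7. Conclusions

The formulas of Hager and Luo use eigenvalue problems no larger than the data. In their case (ii), neither $T=I$ nor $N=I$ can be dropped without losing this property, and in case (i) the hypothesis $H=I$ cannot be dropped. For general square data, the order required in the worst case is $2^{\Theta(n^2)}$. The obstruction is separate from the difficulty of finding the optimal permutation, since searching is free in our model and the hard instances reduce to convex problems.

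Only the growth rate of the exponent has been determined. Taking $k=15h+1$ in Lemma 5.1 gives $d(n)\ge2^{\lfloor(n-1)/270\rfloor^2}$ for large $n$, and the constants in the two bounds are far apart. The classification by rank has been proved only for real data and $W=I$.

## 8. Appendix. Algebraic facts

The following three results are standard.

**Fact A (generic fibers).** Let $\mathcal Y$ be a smooth irreducible complex variety and $f:\mathcal Y\to\mathbb C^j$ a dominant morphism, both defined over a countable field $\mathbb L\subset\mathbb C$. Suppose the coordinates of $b$ are algebraically independent over $\mathbb L$. Then $f^{-1}(b)$ is smooth of pure dimension $\dim\mathcal Y-j$, and $\operatorname{Aut}(\mathbb C/\mathbb L(b))$ permutes its connected components transitively. This combines generic smoothness with the irreducibility of the generic fiber over $\mathbb L(b)$.

**Fact B (uniform position; [1, Chap. III, §1], [9]).** Let $g\in\mathbb L[\tau,\nu]$, with $\mathbb L\subset\mathbb C$, be irreducible over $\mathbb C$ and of degree $\Delta$. For indeterminates $s$ and $a$, the polynomial $g(t,st-a)$ has degree $\Delta$ and Galois group $\mathfrak S_\Delta$ over $\mathbb C(s,a)$, and hence also over $\mathbb L(s,a)$.

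**Fact C (Hilbert irreducibility; [17, Chap. 3]).** Let $\Phi\in\mathbb Q[t,z_1,\dots,z_j]$ be irreducible and of positive degree in $t$, with Galois group $\mathcal G$ over $\mathbb Q(z_1,\dots,z_j)$. The rational points at which it remains irreducible with group $\mathcal G$ are dense in $\mathbb R^j$, even after any hypersurface is removed.

The last two lemmas are also classical in substance. We prove them in the form used above.

**LEMMA 8.1.** *If the Galois group of the minimal polynomial of $x$ over $\mathbb K$ has $\mathfrak S_\Delta$ as a section, with $\Delta\ge5$, then $x\notin\mathbb K_d$ for $d<\Delta$.*

*Proof.* Consider the finite groups that do not have the simple alternating group on $\Delta$ letters as a section. This class is closed under subgroups, quotients, and extensions. It contains all solvable groups. It also contains $\mathfrak S_d$, because $d!<\Delta!/2$.

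The union of the finite Galois extensions of $\mathbb K$ with group in this class is a field, and it does not contain $x$. Take a binomial, or a polynomial of degree at most $d$, over one such extension. Adjoin the roots of all its conjugates. The result is Galois over $\mathbb K$, and its group extends the old one by a subgroup of a product of solvable groups or of copies of $\mathfrak S_d$. Thus the union contains $\mathbb K_d$. □

**LEMMA 8.2.** *Let $\mathbb L$ have characteristic zero, let $F\in\mathbb L[t,z_1,\dots,z_j]$, and let $b\in\mathbb L^j$ satisfy $F(\cdot,b)\ne0$. Then the Galois group of $F(\cdot,b)$ over $\mathbb L$ is a section of the Galois group of $F$ over $\mathbb L(z_1,\dots,z_j)$.*

*Proof.* We may specialize one variable at a time, so assume $j=1$. Extend the valuation at $z_1=b$ to the splitting field of $F$. Write $F$ as a constant times linear factors, each with integral coefficients of which at least one is a unit. By Gauss's lemma the constant is a unit. Reduction shows that $F(\cdot,b)$ splits in the residue field. That field is Galois over $\mathbb L$, and its group is a quotient of the decomposition group [11, Chap. VII, §2]. □
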